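# The Reinforcement Learning Hyper-Heuristic Can Be Optimal on LeadingOnes Exactly for Sub-polynomial Portfolio Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Reinforcement Learning Hyper-heuristic (RLHH) chooses among low-level heuristics in proportion to weights that it updates additively. Oliveto, Wang, Wu and Xu showed that, with the two operators $\mathrm{RLS}_1$ and $\mathrm{RLS}_2$, it optimises LeadingOnes in expected time $\frac{1+\ln 2}{4}n^2+o(n^2)\approx0.423n^2$. They left larger portfolios open. We determine how large the portfolio can be. With $\mathrm{RLS}_1,\dots,\mathrm{RLS}_m$, some parameter setting gives the best possible runtime up to $o(n^2)$ if and only if $m=n^{o(1)}$. The positive direction holds, with an explicit error bound, for every set of $n^{o(1)}$ unary unbiased operators that contains $\mathrm{RLS}_1$. Earlier optimality theorems for hyper-heuristics on this function assume a constant number of operators. In particular, the unmodified RLHH attains the leading constant $0.388\ldots$, which is optimal among unbiased (1+1) algorithms. New parameters are necessary, since we prove that the previous setting is suboptimal for every $m\ge3$. Finally, for two operators we give a setting that reduces the error term from $o(n^2)$ to $O(n^{3/2})$.

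## 1 Introduction

A selection hyper-heuristic (HH) is given a portfolio of low-level heuristics and decides during the run which one to apply [4]. The user need not know in advance which heuristics are useful. It therefore matters how many of them a learning mechanism can handle before its performance suffers.

On the LeadingOnes benchmark this question can be posed precisely, because the best runtime achievable with a given portfolio is known. Lissovoi, Oliveto and Warwicker [12] proved that the Generalised Random Gradient HH (GRG) matches this runtime up to $o(n^2)$ for $\{\mathrm{RLS}_1,\dots,\mathrm{RLS}_m\}$, where $\mathrm{RLS}_k$ flips exactly $k$ bits. Doerr, Oliveto and Warwicker [9] proved the same for a variant that adapts its learning period. Both theorems assume that $m$ is constant. For OneMax, Doerr, Doerr and Yang [8] proved optimality of a different, purpose-built learning mechanism.

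Less is known about the Reinforcement Learning Hyper-heuristic (RLHH) of Nareyek [13]. Alanazi and Lehre [1] showed that it behaves like uniform random selection when the reward does not exceed the penalty and improvements are rare. Oliveto, Wang, Wu and Xu [14, Theorem 8] gave the first positive result: with $\{\mathrm{RLS}_1,\mathrm{RLS}_2\}$ and suitable parameters, the expected runtime is $\frac{1+\ln2}{4}n^2+o(n^2)$. They asked for an extension to larger portfolios.

We answer this question and strengthen their theorem in three ways.

1. RLHH can be configured to be asymptotically optimal with *any* portfolio of $n^{o(1)}$ unary unbiased operators that contains $\mathrm{RLS}_1$ (Theorems 3 and 5). The parameters depend only on $n$ and the portfolio size.
2. This range cannot be enlarged. With $\mathrm{RLS}_1,\dots,\mathrm{RLS}_m$ and $m\ge n^c$, *every* parameter setting loses $\Omega(n^2)$ evaluations. The setting of [14] does so for all $m\ge3$ (Theorems 4 and 5).
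3. With two operators, RLHH can be configured to lose only $O(n^{3/2})$ evaluations (Theorem 6).

One idea behind the first result is borrowed. A better operator stays in use for exponentially longer than a worse one. This drives the analysis of GRG [12] and goes back to learning automata [15]. Indeed, RLHH resembles GRG when one reward fills the whole weight range and the minimum weight is tiny. Our proof also covers rewards that are a vanishing fraction of the range. It handles the competition between the weights through a balance identity (Lemma 2), which is a version in expectation of Rubin's continuous-time construction for urns [5]. No result of [14] is used in the proofs.

## 2 Preliminaries

This section defines the algorithm and the benchmark, and collects tools and notation.

### 2.1 Algorithm

RLHH has a portfolio $H=\{h_1,\dots,h_m\}$, a reward $\alpha>0$, a penalty $\beta>0$, and weight parameters $0<w_{\min}\le w\le w_{\max}$. All of these may depend on $n$.

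**Algorithm 1** (RLHH [13, 1, 14]). Choose $s\in\{0,1\}^n$ uniformly and set $w_j\gets w$ for all $j$. Then repeat:

1. Choose $j$ with probability $w_j/\sum_k w_k$ and let $s'\gets h_j(s)$.
2. If $f(s')>f(s)$ (a *success*), set $s\gets s'$ and $w_j\gets\min(w_j+\alpha,w_{\max})$.
3. Otherwise set $w_j\gets\max(w_j-\beta,w_{\min})$.

The operator $\mathrm{RLS}_k$ flips $k$ distinct, uniformly chosen bits. A *unary unbiased operator* draws $k\in\{0,\dots,n\}$ from a fixed distribution and applies $\mathrm{RLS}_k$. Standard bit mutation with any rate is an example. Throughout, all $h_j$ are unary unbiased and $h_1=\mathrm{RLS}_1$. For $2\le m\le n$, we write $H_m$ for the portfolio with $h_k=\mathrm{RLS}_k$ for $k=1,\dots,m$.

The setting of [14] is, for a constant $0<\gamma<1$,
$$\alpha=1+\frac1{\log n},\quad \beta=\frac1n,\quad w_{\min}=1,\quad w=\log n,\quad w_{\max}=\frac{n}{\log^{1+\gamma}n}.\tag{1}$$

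### 2.2 Benchmark Function

We maximise $\mathrm{LO}(s)=\sum_{i=1}^n\prod_{j\le i}s_j$, and call the fitness of the current solution its *level*. At level $i<n$, a mutation succeeds exactly when its first flipped position is $i+1$. Let $P_j(i)$ be the probability of this event for $h_j$, and put
$$P^*(i)=\max_jP_j(i),\qquad T_{\mathrm{opt}}(H)=\frac12\sum_{i=0}^{n-1}\frac1{P^*(i)}\le\frac{n^2}2 .$$
This is the best expected runtime obtainable by selecting from $H$ (see [3, 6, 2] and Lemma 1). We have $T_{\mathrm{opt}}(H_2)=\frac{1+\ln2}{4}n^2+O(n)$ [12]. The best expected runtime of an unbiased (1+1) algorithm is $T_{\mathrm{opt}}(H_n)=(c^*+o(1))n^2$ [6, 10], where
$$c^*=\frac12\sum_{k\ge1}\int_{1/(k+1)}^{1/k}\frac{dx}{k(1-x)^{k-1}}\approx0.388.$$
For comparison, optimally controlled standard bit mutation needs about $0.404n^2$ evaluations, even if mutations that flip no bit are excluded [7].

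### 2.3 Mathematical Tools

Besides Markov's inequality and Chernoff bounds, we use two standard facts about martingales [11].

**Theorem 1 (Maximal inequality).** If $(X_t)$ is a non-negative supermartingale and $c>0$, then $\Pr(\sup_tX_t\ge c)\le\mathbb E[X_0]/c$.

**Theorem 2 (Optional stopping).** If $(X_t)$ is bounded and adapted to $(\mathcal F_t)$, and $\sigma\le\sigma'$ are stopping times with $\mathbb E[\sigma']<\infty$, then
$$\mathbb E[X_{\sigma'}-X_\sigma]=\mathbb E\sum_{\sigma\le t<\sigma'}\mathbb E[X_{t+1}-X_t\mid\mathcal F_t].$$

### 2.4 Notation

Scaling all five parameters by a common factor does not change the algorithm. We therefore measure weights in units of $\beta$:
$$a=\frac\alpha\beta,\quad u=\frac{w_{\min}}\beta,\quad R=\frac{w_{\max}-w_{\min}}\beta,\quad K=\frac Rn,\quad y_j=\frac{w_j-w_{\min}}\beta\in[0,R].$$
A success of $h_j$ adds $a$ to $y_j$ and a failure subtracts $1$, subject to the *floor* $0$ and the *cap* $R$. The common initial value of the $y_j$ is $y_0$.

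Let $i_t$, $w_j^{(t)}$ and $y_j^{(t)}$ be the level and the weights before step $t\ge0$. Let $J_t$ be the index chosen in that step. The $\sigma$-algebra $\mathcal F_t$ records $i_0,\dots,i_t$ and the indices and flipped positions of all earlier steps. The runtime is $T=\min\{t:i_t=n\}$. Every step succeeds with probability at least $w_{\min}/(mn\,w_{\max})$, so $\mathbb E[T]<\infty$.

For an interval of levels $I\subseteq\{0,\dots,n-1\}$, let $N_j(I)$ be the expected number of steps with $i_t\in I$ and $J_t=j$. Let $F_j(I)$ be the expected number of those steps in which also $y_j^{(t)}=0$. We omit $I$ when it contains all levels. We always assume that $n$ is sufficiently large.

For $g:[0,R]\to\mathbb R$, the drift of $g(y_j)$ in one application with success probability $p$ is
$$L_pg(y)=p\,g(\min(y+a,R))+(1-p)\,g(\max(y-1,0))-g(y).$$
If $g$ is monotone, then $L_pg(y)$ is monotone in $p$ in the same direction. For bounded $g$ and stopping times $\sigma\le\sigma'\le T$, Theorem 2 gives
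$$\mathbb E\big[g(y_j^{(\sigma')})-g(y_j^{(\sigma)})\big]=\mathbb E\sum_{\sigma\le t<\sigma'}\mathbf 1\{J_t=j\}\,L_{P_j(i_t)}g(y_j^{(t)}).\tag{2}$$
To apply (2) *on $I$* means to let $\sigma$ be the first time with $i_t\ge\min I$ and $\sigma'$ the first time with $i_t>\max I$.

## 3 RLHH Can Be Optimal Exactly for Sub-polynomial Portfolios

We begin with the success probabilities. For $\mathrm{RLS}_k$ with $k\ge1$, the success probability at level $i$ is $\binom{n-i-1}{k-1}/\binom nk$. Hence every $P_j$ is non-increasing. Also $\sum_iP_j(i)\le1$, because the underlying events are disjoint. It follows that
$$\frac1n\le P^*(i)\le\frac1{i+1}.\tag{3}$$

The analysis rests on two identities. The first is the standard level argument for LeadingOnes [3, 6], in a form that allows history-dependent selection.

**Lemma 1.** The levels $0,\dots,n-1$ are visited independently, each with probability $1/2$. Moreover,
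$$\sum_jP_j(i)N_j(\{i\})=\frac12\quad\text{for all }i<n,\tag{4}$$
$$\mathbb E[T]-T_{\mathrm{opt}}(H)=\sum_{i<n}\sum_jN_j(\{i\})\Big(1-\frac{P_j(i)}{P^*(i)}\Big).\tag{5}$$

*Proof.* Given $\mathcal F_t$, the bits after position $i_t+1$ are uniform and independent. This follows by induction, since acceptance does not depend on these bits and flipping given positions preserves uniformity. A success at level $i$ therefore leads to level $i+d<n$ with probability $2^{-d}$, whatever the past. The initial level has the same law with $i=-1$. This proves the first claim.

The left side of (4) is the expected number of successes at level $i$, which is the probability that $i$ is visited. Dividing (4) by $P^*(i)$, summing over $i$ and subtracting from $\mathbb E[T]=\sum_jN_j$ gives (5). ∎

The second identity relates different operators without tracking their weights jointly.

**Lemma 2 (Balance).** For every interval $I$, the quantity
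$$B(I)=\mathbb E\sum_{t:\,i_t\in I}\mathbf 1\{J_t=k\}\,\frac{w_{\min}}{w_k^{(t)}}$$
does not depend on $k$. For $\ell>0$, let $M_k^\ell(I)$ be the expected number of applications of $h_k$ on $I$ with $y_k<\ell$. Then for all $j$ and $k$,
$$F_j(I)\le N_k(I)\qquad\text{and}\qquad F_j(I)\le M_k^\ell(I)+\frac u\ell N_k(I).$$

*Proof.* Given $\mathcal F_t$, the summand has expectation $w_{\min}/\sum_jw_j^{(t)}$ for every $k$. Taking $k=j$ shows $F_j(I)\le B(I)$. For general $k$, the ratio $w_{\min}/w_k=u/(u+y_k)$ is at most $1$, and it is at most $u/\ell$ when $y_k\ge\ell$. ∎

Section 3.1 uses these identities to bound the runtime from above. Section 3.2 derives conditions that every optimal configuration must satisfy. Section 3.3 combines the two.

### 3.1 Dominance of the Best Operators

In this subsection we assume
$$a\ge2n,\qquad u\le n^{1/4},\qquad 1\le K\le\tfrac14\ln n,$$
and we put $\bar p=\frac{\ln n}{4R}$. Thus $\frac1n\le\bar p\le\frac{\ln n}{4n}$.

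Lemma 3 describes the gambler's-ruin exponent of a weight. Lemma 4 shows that, while a good operator is available, no operator is applied often at the floor. Lemma 5 shows that a worse operator spends a comparatively large share of its applications at the floor, so that it must be applied rarely.

**Lemma 3.** For $0<\rho<1$, let $z=1-\rho$ and $\pi(\rho)=\rho/(1-z^{a+1})$. Then
$$\pi(\rho)z^a+(1-\pi(\rho))z^{-1}=1.\tag{6}$$
The function $\pi(\rho)-\rho$ is decreasing and takes values in $(0,\frac1{2n}]$.

*Proof.* Equation (6) is a rearrangement of the definition. We have $\pi(\rho)-\rho=\rho/\varphi(\rho)$ with $\varphi(\rho)=(1-\rho)^{-(a+1)}-1$. The function $\varphi$ is convex with $\varphi(0)=0$ and $\varphi'(0)=a+1$. Hence $\varphi(\rho)/\rho$ is increasing and at least $a+1\ge2n$. ∎

Fix $p\in[\frac1n,\bar p]$. By continuity there is a $\rho$ with $\pi(\rho)=p$, and Lemma 3 gives $\frac1{2n}\le\rho\le p$. With $z=1-\rho\ge e^{-2p}$ we obtain
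$$z^R\ge e^{-2\bar pR}=n^{-1/2}.\tag{7}$$

**Lemma 4.** If $P_b\ge p$ on the interval $I$, then $F_j(I)\le7z^RN_b(I)+3n$ for every $j$.

*Proof.* Let $\ell=n^{3/4}$ and $g(y)=\min(1,z^{y-\ell})$. We have $z^{-\ell}\le e^{2p\ell}\le2$ and $z^{a-\ell}\le z^n\le e^{-1/2}<\frac23$. Also
$$g(\min(y+a,R))\le z^{y+a-\ell}+2z^R.$$
For $y\ge\ell$, equation (6) now gives $L_pg(y)\le2pz^R$. For $y<\ell$, a failure leaves $g$ unchanged, so $L_pg(y)\le p(\frac23+2z^R-1)$. Together,
$$L_pg(y)\le p\big(2z^R-\tfrac13\mathbf 1\{y<\ell\}\big).$$
Since $g$ is non-increasing, this also bounds $L_{P_b(i)}g(y)$ for $i\in I$. Applying (2) on $I$ gives $-1\le p\big(2z^RN_b(I)-\frac13M_b^\ell(I)\big)$. Hence $M_b^\ell(I)\le6z^RN_b(I)+3n$. Lemma 2 completes the proof, because $u/\ell\le n^{-1/2}\le z^R$ by (7). ∎

For a worse operator we combine an exponential and a linear potential. The linear part has negative drift far from the cap. The exponential part has negative drift near the cap, where rewards are truncated.

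**Lemma 5.** Let $0<\Delta\le\frac1{4n}$. If $P_b\ge p$ and $P_j\le p-\Delta$ on the interval $I$, then
$$N_j(I)\le1500\big(e^{-\Delta R}N_b(I)+n^{3/2}\big).$$

*Proof.* Put $\rho'=\rho-\Delta\ge\frac1{4n}$, $\zeta=1-\rho'$ and $q=\pi(\rho')$. Lemma 3 gives
$$q\ge\rho'+(p-\rho)=p-\Delta\ge\frac3{4n},\qquad q\le\rho'+\frac1{2n}\le3\rho'.$$
Let $A=100\,\zeta^{-R}/q$ and $G(y)=A(1-\zeta^y)-4y$. For $y\le R$ we have $G'(y)\ge100\rho'/q-4>0$. Define $g(y)=G(y)$ for $0<y\le R$, and $g(0)=G(-1)$. Then $g$ is increasing and $g(R)-g(0)\le A/\zeta\le2A$.

Let $y>0$. Then $g(\max(y-1,0))\le G(y-1)$, so (6) applied to $\rho'$ gives
$$L_qg(y)\le-Aq\big(\zeta^{\min(y+a,R)}-\zeta^{y+a}\big)-4q\min(a,R-y)+4.$$
The first two terms are non-positive.

- If $R-y\ge5n/3$, the second term is at most $-5$.
- Otherwise $y+a\ge R+n/3$, and the first term is at most $-100(1-\zeta^{n/3})\le-100(1-e^{-1/12})<-5$.

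In both cases $L_qg(y)\le-1$. At the floor, $L_qg(0)\le2Aq=200\,\zeta^{-R}$. Therefore
$$L_qg(y)\le-1+201\,\zeta^{-R}\,\mathbf 1\{y=0\}.$$
Since $g$ is increasing and $P_j\le q$ on $I$, equation (2) gives $-2A\le-N_j(I)+201\,\zeta^{-R}F_j(I)$. With Lemma 4,
$$N_j(I)\le\zeta^{-R}\big(201F_j(I)+300n\big)\le1407\,(z/\zeta)^RN_b(I)+903\,n\,\zeta^{-R}.$$
Finally, $z/\zeta=1-\Delta/\zeta\le e^{-\Delta}$, and $\zeta^{-R}\le z^{-R}\le n^{1/2}$ by (7). ∎

We now apply Lemma 5 on $O(\log n)$ blocks of levels. The proof does not need to know which operator is best on which block.

**Theorem 3.** Let $H$ be any portfolio of $m$ unary unbiased operators that contains $\mathrm{RLS}_1$. Suppose that $\alpha\ge2n\beta$, that $w_{\min}\le n^{1/4}\beta$, and that $K=(w_{\max}-w_{\min})/(n\beta)$ satisfies
$$\max\{3000,\,4\ln(mK)\}\le K\le\tfrac14\ln n.$$
Then, for every initial weight $w$ and with an absolute implied constant,
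$$0\le\mathbb E[T]-T_{\mathrm{opt}}(H)=O\!\left(n^2\Big(\frac{\ln(mK)}K+\frac{K^2}{\ln^2n}\Big)\right).$$

*Proof.* The lower bound follows from (5). Let $\Delta=\ln(mK)/R\le\frac1{4n}$ and $Q(i)=\min(P^*(i),\bar p)\ge\frac1n$. For integers $v\ge0$, put
$$p_v=\frac1n+v\Delta,\qquad I_v=\{i:p_v\le Q(i)<p_v+\Delta\}.$$
Since $Q$ is non-increasing, the blocks $I_v$ are intervals. At most $\bar p/\Delta+1\le\ln n$ of them are non-empty. Call $h_j$ *poor* at $i\in I_v$ if $P_j(i)\le p_v-\Delta$.

*Poor operators.* Consider a non-empty block $I_v$, and let $h_b$ be a best operator at its last level. Then $p_v\in[\frac1n,\bar p]$ and $P_b\ge p_v$ on $I_v$. The levels of $I_v$ at which a given $h_j$ is poor form an interval. By Lemma 5, the expected number of applications of $h_j$ on this interval is at most $1500\big(N_b(I_v)/(mK)+n^{3/2}\big)$. Summing over $j$ and $v$, the expected number of applications of poor operators is at most
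$$\frac{1500}K\,\mathbb E[T]+1500\,m\,n^{3/2}\ln n.$$
The last term is $O(n^2/K)$, because $m\le e^{K/4}\le n^{1/16}$.

*Other operators.* If $h_j$ is not poor at $i$, then $P_j(i)\ge Q(i)-2\Delta\ge(1-2n\Delta)Q(i)$. By (4), and since $2n\Delta\le\frac12$, these operators are together applied at most $(1+4n\Delta)/(2Q(i))$ times at level $i$ in expectation. By (3), at most $1/\bar p$ levels have $P^*(i)>\bar p$. Hence
$$\sum_{i<n}\frac1{2Q(i)}\le T_{\mathrm{opt}}(H)+\frac1{2\bar p^{\,2}}=T_{\mathrm{opt}}(H)+\frac{8n^2K^2}{\ln^2n}.$$

Adding the two contributions gives
$$\Big(1-\frac{1500}K\Big)\mathbb E[T]\le\Big(1+\frac{4\ln(mK)}K\Big)\Big(T_{\mathrm{opt}}(H)+\frac{8n^2K^2}{\ln^2n}\Big)+O\Big(\frac{n^2}K\Big).$$
The claim follows from $K\ge3000$ and $T_{\mathrm{opt}}(H)\le n^2/2$. ∎

For example, one may keep $w_{\min}$, $w$ and $w_{\max}$ as in (1), and set $\beta=(w_{\max}-1)/(Kn)$ and $\alpha=2n\beta$. Then $u=O(\log^3n)$, and each reward is a fraction $2/K$ of the weight range.

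### 3.2 Necessary Conditions for Optimality

In this subsection $H=H_m$ and the parameters are arbitrary. Call a sequence of configurations, indexed by an infinite set of problem sizes, *optimal* if $\mathbb E[T]=T_{\mathrm{opt}}(H_m)+o(n^2)$. Subsequences of optimal sequences are optimal.

We show that optimality places conflicting demands on $K$. It must be large enough to keep $\mathrm{RLS}_1$ off the floor (Lemma 7). It must also be small enough for an operator to lose its weight once it is no longer the best (Lemma 8).

For fixed $k$ we have $nP_k(i)=k(1-i/n)^{k-1}+o(1)$, uniformly in $i$. Whenever $j<m$ and $P_j(i)>0$,
$$\frac{P_{j+1}(i)}{P_j(i)}=\Big(1+\frac1j\Big)\Big(1-\frac i{n-j}\Big),\tag{8}$$
and this ratio decreases in $j$. A *$k$-window* is the set of levels in $[xn,x'n]$, for constants $\frac1{k+1}<x<x'<\frac1k$.

**Lemma 6.** Consider an optimal sequence, a constant $k\le m$ and a $k$-window $I$.

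(a) We have $\sum_{j\ne k}N_j(I)=o(n^2)$ and $N_k(I)=\Omega(n^2)$.

(b) Fix $j\ne k$ and a constant $c>0$. With probability $\Omega(1)$ there is a time $t$ with $i_t\in I$ and $w_j^{(t)}<c\,w_k^{(t)}$.

*Proof.* (a) On $I$, the ratio (8) is at least $1+\Omega(1)$ for $j<k$ and at most $1-\Omega(1)$ for $j\ge k$. So $P_j\le(1-\Omega(1))P_k$ on $I$, uniformly in $j\ne k$. The first claim follows from (5). The second then follows from (4), since all $P_j\le k/n$ on $I$.

(b) Call $t$ *exceptional* if $i_t\in I$ and $w_j^{(t)}<c\,w_k^{(t)}$. Let $\theta$ be the probability that an exceptional time exists. At the other times, $h_k$ is applied on $I$ at most $N_j(I)/c=o(n^2)$ times in expectation.

A run has at most $n$ successes, so the expected number of successes at exceptional times is at most $\theta n$. Since $P_k\ge1/n$ on $I$, the expected number of applications of $h_k$ at exceptional times is at most $\theta n^2$. Part (a) now gives $\theta=\Omega(1)$. ∎

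We next consider the weight of $\mathrm{RLS}_1$. By the balance identity, every other operator is applied at least as often as $\mathrm{RLS}_1$ is applied at the floor.

**Lemma 7.** Every optimal sequence with $m\to\infty$ satisfies $K\ge\ln m-O(1)$, and $a>n/2$ for all large $n$.

*Proof.* By Lemma 2, $mF_1\le\sum_kN_k=\mathbb E[T]\le n^2$. By Lemma 6(a), $N_1=\Omega(n^2)$.

Let $z=1-1/n$ and $g(y)=z^{\lceil y\rceil}$. A direct calculation gives $L_{1/n}g(y)\ge\frac1n\big(z^{\lceil R\rceil}-\mathbf 1\{y=0\}\big)$. As $0\le g\le1$, equation (2) yields
$$z^{\lceil R\rceil}N_1\le n+F_1\le2n^2/m.$$
Hence $z^{\lceil R\rceil}=O(1/m)$. Since $z\ge e^{-1/(n-1)}$ and $m\le n$, this gives $K\ge\ln m-O(1)$.

Now suppose that $a\le n/2$ infinitely often. Pass to a subsequence on which this always holds and one of the following cases applies.

*Case 1: $y_0=o(n^2)$.* Let $g(y)=y$ for $y>0$ and $g(0)=-1$. For $y>0$ we have $L_{1/n}g(y)\le\frac an-1+\frac1n\le-\frac13$. At the floor, $L_{1/n}g(0)\le\frac{a+1}n\le\frac23$. By (2), $N_1/3\le y_0+1+F_1=o(n^2)$. This contradicts $N_1=\Omega(n^2)$.

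*Case 2: $y_0\ge\delta n^2$ for a constant $\delta>0$.* Up to level $0.45n$ we have $P_2\ge1.05P_1$. By (5), $h_1$ is applied there $o(n^2)$ times in expectation. By Markov's inequality, with probability $1-o(1)$ we have $y_1\ge y_0/2$ throughout these levels. At all times, $y_2\le y_0+an\le(1+1/\delta)y_0$. So with probability $1-o(1)$, the ratio $w_1/w_2$ is at least $\frac{\delta}{2(1+\delta)}$ throughout the 2-window $[0.35n,0.45n]$. This contradicts Lemma 6(b). ∎

The opposite constraint comes from operators that are no longer best but whose weight still has positive drift.

**Lemma 8.** Let the integer $k\ge2$ and the reals $x\in(\frac1k,\frac1{k-1})$ and $r,\mu>0$ be constants with
$$k(1-x)^{k-1}(1-e^{-\mu r})>\mu.\tag{9}$$
Then no sequence with $m\ge k$, $a\ge rn$ and $K\ge\frac4\mu\ln n$ is optimal.

*Proof.* Suppose that such a sequence is optimal. Choose a constant $\eta\in(0,1)$ so that (9) still holds with $(1-\eta)r$ in place of $r$. Let $U_t$ and $V_t$ count the successes and failures of $h_k$ before time $t$. Put
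$$Z_t=(1-\eta)aU_t-V_t,\qquad\lambda=\frac\mu n,\qquad D=\frac{2\ln n}\lambda\le\frac R2.$$
Let $\sigma$ be the first time the level exceeds $xn$.

If $h_k$ is applied at a level $i\le xn$, then $e^{-\lambda Z_t}$ is multiplied by a factor whose mean is at most
$$e^\lambda-P_k(i)\big(1-e^{-\mu(1-\eta)r}\big)\le1.$$
So $e^{-\lambda Z_{t\wedge\sigma}}$ is a supermartingale. Apply Theorem 1 from time $0$ and, conditionally, from the time just after each success of $h_k$. There are at most $n+1$ such starting times, and $Z$ does not increase between them. As $e^{-\lambda D}=n^{-2}$, with probability $1-O(1/n)$ we have
$$Z_t-Z_{t'}\ge-D\quad\text{for all }t'\le t\le\sigma.\tag{10}$$

Assume (10) and let $t\le\sigma$. The floor can only raise a weight. If $y_k$ has not equalled $R$ up to time $t$, then $y_k^{(t)}\ge y_0+\eta aU_t+Z_t$. Otherwise $y_k^{(t)}\ge R+Z_t-Z_{t'}$, where $t'\le t$ is the last time it equalled $R$. In both cases
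$$y_k^{(t)}\ge\min\{R/2,\;y_0+\eta aU_t-D\}.\tag{11}$$

Fix a $k$-window $I'$. By Lemma 1 and a Chernoff bound, at least $|I'|/3$ of its levels are visited with probability $1-o(1)$. By Lemma 6(a), the other operators have at most $\frac kn\cdot o(n^2)=o(n)$ successes on $I'$ in expectation. Hence, with probability $1-o(1)$, we have $U_t\ge|I'|/4=\Omega(n)$ once the level is above $I'$.

Since $D=o(an)$, inequality (11) now gives a constant $c\in(0,\frac12]$ with the following property. With probability $1-o(1)$, whenever $n/k\le i_t\le xn$,
$$y_k^{(t)}\ge c\min\{R,\;y_0+an\}\ge c\,y_{k-1}^{(t)}.$$
Thus $w_k\ge c\,w_{k-1}$ throughout a $(k-1)$-window. This contradicts Lemma 6(b). ∎

**Theorem 4.** Consider RLHH with the portfolio $H_m$.

(a) Every optimal sequence with $m\to\infty$ satisfies $\ln m-O(1)\le K=o(\ln n)$.

(b) With the parameters (1) and any $3\le m\le n$, we have $\mathbb E[T]\ge T_{\mathrm{opt}}(H_m)+\Omega(n^2)$.

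*Proof.* (a) Lemma 7 gives the lower bound on $K$, and also $a>n/2$. Suppose that $K\ge\kappa\ln n$ on a subsequence, for a constant $\kappa>0$. Take $r=\frac12$, $\mu=4/\kappa$ and $x=1/(k-\frac12)$. Then $k(1-x)^{k-1}\sim k/e$ as $k\to\infty$, so (9) holds for a large constant $k$. This contradicts Lemma 8.

(b) Here $a\ge n$ and $K=w_{\max}-1=\omega(\ln n)$. Condition (9) holds with $k=3$, $x=0.4$, $r=1$ and $\mu=0.1$, because $1.08\,(1-e^{-0.1})>0.102$. By Lemma 8, no subsequence is optimal, which is the claim. ∎

### 3.3 Total Expected Runtime

Theorems 3 and 4 together determine the admissible portfolio sizes.

**Theorem 5 (Main theorem).** Consider RLHH on LeadingOnes.

(a) Let $m=n^{o(1)}$. There are parameters, depending only on $n$ and $m$, such that for every portfolio $H$ of $m$ unary unbiased operators containing $\mathrm{RLS}_1$,
$$\mathbb E[T]=T_{\mathrm{opt}}(H)+O\!\left(n^2\Big(\frac{\ln(m\ln n)}{\ln n}\Big)^{2/3}\right)=T_{\mathrm{opt}}(H)+o(n^2).$$
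If $H=H_m$ and $m\to\infty$, then $\mathbb E[T]=(c^*+o(1))n^2\approx0.388n^2$.

(b) For every $c>0$ there is an $\varepsilon>0$ such that, for all large $n$, all $n^c\le m\le n$ and all parameters $\alpha,\beta,w_{\min},w,w_{\max}$, RLHH with $H_m$ satisfies
$$\mathbb E[T]\ge T_{\mathrm{opt}}(H_m)+\varepsilon n^2.$$

Consequently, RLHH with $H_m$ can be configured to achieve $T_{\mathrm{opt}}(H_m)+o(n^2)$ if and only if $m=n^{o(1)}$.

*Proof.* (a) Let $\Lambda=\ln(m\ln n)=o(\ln n)$. Use the parameters given after Theorem 3, with $K=\Lambda^{1/3}(\ln n)^{2/3}$. Then $\ln(mK)\le\Lambda=o(K)$ and $K=o(\ln n)$, so Theorem 3 applies. Both of its error terms are $O(n^2(\Lambda/\ln n)^{2/3})$.

Let $H=H_m$ with $m\to\infty$. By (8), at every level $i\ge n/m$ a best operator of $H_n$ belongs to $H_m$. Every other level contributes at most $n/2$ to $T_{\mathrm{opt}}(H_m)$. Hence $T_{\mathrm{opt}}(H_m)=T_{\mathrm{opt}}(H_n)+O(n^2/m)$.

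(b) If the claim failed for some $c$, there would be an optimal sequence with $m\ge n^c$. Theorem 4(a) would give $c\ln n-O(1)\le K=o(\ln n)$, which is impossible. ∎

## 4 Two Operators Allow a Polynomially Smaller Error Term

We return to $H_2$, the portfolio of [14], and choose
$$\alpha=1-\frac1n,\quad\beta=\frac1n,\quad w=w_{\min}=\frac1{n^2},\quad w_{\max}=w_{\min}+\frac{\lceil n^{3/2}\rceil}n.\tag{12}$$
Thus $a=n-1$, $u=1/n$, $R=\lceil n^{3/2}\rceil$ and $y_0=0$, and both $y_j$ are integers. Put
$$\delta_i=nP_2(i)-1=1-\frac{2i}{n-1}.$$
*Phase 1* consists of the levels with $\delta_i>0$, where $\mathrm{RLS}_2$ is better. *Phase 2* consists of the remaining levels.

Before truncation, an application with success probability $p$ changes $y_j$ by $np-1$ in expectation. For $\mathrm{RLS}_1$ the change has mean $0$ and variance $n-1$.

By (4), $N_j(I)\le n|I|/2$ whenever $P_j\ge1/n$ on $I$. Lemma 2 with $\ell=1$ therefore gives
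$$F_2\le F_1+n,\qquad F_1(I)\le F_2(I)+n\quad\text{for intervals }I\text{ in Phase 1}.\tag{13}$$

We first compare the applications of $\mathrm{RLS}_1$ at the floor with its total number of applications.

**Lemma 9.** We have $F_1=O(n^{3/2})$. For every interval $I$ starting at level $0$, we have $N_1(I)=O(\sqrt n)\,F_1(I)$.

*Proof.* For $g(y)=(R-y)^2$, truncation at the cap can only lower $g$, and truncation at the floor lowers it by $2R+1$. So $L_{1/n}g(y)\le n-R\,\mathbf 1\{y=0\}$. By (2), $F_1\le R+nN_1/R=O(n^{3/2})$.

For $g(y)=(R+n-y)^2$, truncation at the cap can only raise $g$. So $L_{1/n}g(y)\ge n-1-(2R+2n+1)\mathbf 1\{y=0\}$. The process starts at the maximum of $g$. Hence (2) on $I$ gives $(n-1)N_1(I)\le(2R+2n+1)F_1(I)$. ∎

Next we show that $\mathrm{RLS}_2$ leaves the floor quickly and stays away from it for almost all of Phase 1. Let $I_0=\{i:\delta_i\ge\frac12\}$ and $I_1=\{i:\delta_i\ge n^{-1/4}\}\supseteq I_0$.

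**Lemma 10.** We have $F_2(I_1)=O(n)$ and $N_1(I_1)=O(n^{3/2})$.

*Proof.* Let $0<\delta\le\frac12$, $p=(1+\delta)/n$, $\lambda=\delta/(2n)$ and $g(y)=e^{-\lambda y}$. At success probability $p$, the untruncated change $\xi$ satisfies $\mathbb E[\xi]=\delta$, $\mathbb E[\xi^2]\le2n$ and $|\lambda\xi|\le1$. So $\mathbb E[e^{-\lambda\xi}]\le1-\lambda\delta+2n\lambda^2=1$.

Truncation at the cap adds at most $e^{-\lambda R}$ to the drift of $g$. At $y=0$, truncation at the floor subtracts $(1-p)(e^\lambda-1)\ge\lambda/2$. As $g$ is decreasing, at every level with $\delta_i\ge\delta$ we have
$$L_{P_2(i)}g(y)\le e^{-\lambda R}-\tfrac\lambda2\mathbf 1\{y=0\}.$$
Let $\sigma$ be a stopping time no later than the exit from these levels. By (2), the expected number of applications of $h_2$ at the floor between $\sigma$ and that exit is at most
$$\frac{4n}\delta\Big(\mathbb E\big[e^{-\lambda y_2^{(\sigma)}}\big]+n^2e^{-\lambda R}\Big).\tag{14}$$
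Taking $\delta=\frac12$ and $\sigma=0$ gives $F_2(I_0)=O(n)$. By (13) and Lemma 9, $N_1(I_0)=O(n^{3/2})$.

Let $\tau$ be the first time at which $y_2=R$ or the level is above $I_0$. Consider the potential that equals $y$ for $y<R$ and $R+n$ for $y=R$. Before $\tau$, each application of $h_2$ raises it by at least $\frac12$ in expectation. By (2), $h_2$ is applied at most $2(R+n)$ times before $\tau$ in expectation.

Thus $\mathbb E[\tau]=O(n^{3/2})$. Each step succeeds with probability at most $2/n$, so the expected number of successes before $\tau$ is $O(\sqrt n)$. By Lemma 1 and a Chernoff bound, leaving $I_0$ takes at least $n/10$ successes with probability $1-e^{-\Omega(n)}$. Markov's inequality gives $\Pr(y_2^{(\tau)}<R)=O(n^{-1/2})$.

Now apply (14) with $\delta=n^{-1/4}$ and $\sigma=\tau$. Here $\lambda R\ge n^{1/4}/2$, so
$$F_2(I_1)\le F_2(I_0)+4n^{5/4}\Big(O(n^{-1/2})+(n^2+1)e^{-n^{1/4}/2}\Big)=O(n).$$
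The bound on $N_1(I_1)$ follows from (13) and Lemma 9. ∎

It remains to add up the losses of the two phases.

**Theorem 6.** With the portfolio $\{\mathrm{RLS}_1,\mathrm{RLS}_2\}$ and the parameters (12), RLHH optimises LeadingOnes in expected time
$$\mathbb E[T]=\frac{1+\ln2}4\,n^2+O(n^{3/2}).$$

*Proof.* By (5),
$$0\le\mathbb E[T]-T_{\mathrm{opt}}(H_2)\le\sum_{i:\,\delta_i>0}\delta_iN_1(\{i\})+\sum_{i:\,\delta_i\le0}|\delta_i|N_2(\{i\}).$$
In the first sum, the levels of $I_1$ contribute $O(n^{3/2})$ by Lemma 10. There are $O(n^{3/4})$ other levels in Phase 1, and each contributes at most $n^{-1/4}\cdot n/2$.

For the second sum, take $g(y)=y$. Then $L_{P_2(i)}g(y)\le\delta_i+\mathbf 1\{y=0\}$. Applying (2) on Phase 2 bounds the sum by $R+F_2$. This is $O(n^{3/2})$ by (13) and Lemma 9. ∎

## 5 Conclusion

On LeadingOnes, additive rewards and roulette wheel selection suffice to select optimally among any $n^{o(1)}$ unary unbiased operators that include $\mathrm{RLS}_1$. For $\mathrm{RLS}_1,\dots,\mathrm{RLS}_m$, no choice of parameters extends this to polynomially many operators. The deciding quantity is $K=(w_{\max}-w_{\min})/(n\beta)$, which measures how long a full weight survives without a success. For growing $m$, it must be at least $\ln m-O(1)$ to suppress useless operators, and $o(\ln n)$ to let outdated ones lose their weight.

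The results are asymptotic. We have not optimised the constants in Theorem 3, and we make no claim about practical problem sizes. We also do not know whether the error terms in Theorems 5(a) and 6 are tight. A further open question is whether multiplicative updates or other selection rules can handle polynomially large portfolios.
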